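# Correcting Topological Mismatch in Normalising Flows with a One-Bit Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for a broad class of targets, the continuum of bijections used by continuously indexed flows can be replaced by two. Let the prior be uniform on the unit cube in $\mathbb R^d$. Let the target be any density on this cube that is at most $K$ everywhere and at least $1/K$ on some subcube of side $1/K$. We construct two residual flows of depth $O_d(\log K)$, with general Lipschitz residual branches, and a measurable gate that chooses randomly between them, so that the resulting model equals the target exactly. The depth does not depend on the topology or smoothness of the target. The number of bijections and the order of the depth are both optimal. With a Gaussian prior, the least KL error on such a target at bi-Lipschitz constant $M$ is $\exp(-\Theta(M^2))$, both for two bijections and for any larger fixed number.

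## 1 Introduction

A *normalising flow* (Rezende & Mohamed, 2015) generates data as $X=f(Z)$, where $Z$ is drawn from a prior $P_Z$ and $f$ is a bijection. Its numerical invertibility is measured by
$$\operatorname{BiLip}f=\max(\operatorname{Lip}f,\operatorname{Lip}f^{-1}).$$
Cornish et al. (2020, Theorem 2.1) proved that if the supports of the prior and target are not homeomorphic, then $\operatorname{BiLip}f_n\to\infty$ along any sequence of flows converging weakly to the target.

Their remedy is the *continuously indexed flow* (CIF),
$$Z\sim P_Z,\qquad U\sim P_{U|Z}(\cdot|Z),\qquad X=F(Z;U),\tag{1}$$
in which every $F(\cdot;u)$ is a bijection. They show that (1) can match a target exactly when every $F(z;\cdot)$ is surjective (their Proposition 4.3). This condition needs a continuum of indices, and the likelihood becomes an integral. A finite index keeps the likelihood explicit, but the existing guarantee of Duan (2019) is approximate and lets the number of bijections grow.

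We ask how small the index can be if the model is to be exact and the bijections are to have controlled bi-Lipschitz constants. One might expect the answer to grow with the number of components or holes of the target.

Our main result is that two values suffice. It applies to a uniform prior and any bounded, compactly supported density that is bounded below on some ball. The bijections can be taken to be *residual flows* (ResFlows) (Behrmann et al., 2019; Chen et al., 2019). In fixed dimension, their depth is logarithmic in the parameters of these assumptions and depends on nothing else about the target.

We complement this with lower bounds. The order of the depth cannot be improved. Among targets bounded below on some ball, a larger finite index represents nothing new, even after taking limits with bounded constants. For a Gaussian prior and the same targets, two bijections reach error $\epsilon$ with bi-Lipschitz constant of order $\sqrt{\log(1/\epsilon)}$, and no fixed number of bijections achieves a smaller order.

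## 2 Exact Representation with Two Bijections

By an *indexed flow* with $I$ bijections we mean (1) with $U\in\{0,\dots,I-1\}$. Writing $f_i=F(\cdot;i):\mathbb R^d\to\mathbb R^d$ and $w_i(z)=\mathbb P(U=i\mid Z=z)$, the model is
$$P_X=\sum_i f_i\#(w_iP_Z),\tag{2}$$
where $\#$ denotes pushforward. When $I=2$ we call $w=w_1$ the *gate*.

For $\kappa\in(0,1)$, we call $f$ a *$\kappa$-ResFlow of depth $L$* if $f^{-1}$ is a composition of $L$ maps $\mathrm{id}+v$ with $\operatorname{Lip}v\le\kappa$. We place no other restriction on $v$.

Let $Q=[-\frac12,\frac12]^d$. For $K\ge2$, let $\mathcal P_K$ be the set of probability densities that vanish outside $Q$, are at most $K$, and are at least $1/K$ on some axis-parallel cube of side $1/K$. These densities need only be measurable. Their supports may have infinitely many components, holes or knots.

**Theorem 2.1.** *For every $d\ge1$ there is a constant $C_d$ with the following property. Let $P_Z$ be uniform on $Q$, let $\rho\in\mathcal P_K$, and let $\kappa\in(0,1)$. Then there are two $\kappa$-ResFlows $f_0,f_1$ of depth at most $C_d\kappa^{-1}\log K$, and a Borel gate, such that $P_X$ has density $\rho$. Moreover,*
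$$\operatorname{BiLip}f_i\le K^{C_d}\qquad\text{and}\qquad \mathbb P(U=1)\le 1/K.$$

The next result shows that one bijection is too few, that the depth has the right order in $K$ and $\kappa$, and that for large $K$ the two bijections must be allowed to depend on the target.

**Proposition 2.2.** *Let $P_Z$ be uniform on $Q$ and let $K\ge2$.*

*(a) Some $\rho\in\mathcal P_K$ is not a weak limit of flows with $I=1$ and bounded bi-Lipschitz constants.*

*(b) For some $\rho\in\mathcal P_K$, every exact representation has $\max_i\operatorname{BiLip}f_i\ge(K/I)^{1/d}$. If the $f_i$ are $\kappa$-ResFlows of depth $L$, then $L\ge(d\kappa)^{-1}\log(K/I)$.*

*(c) If $I$ fixed bi-Lipschitz bijections represent every $\rho\in\mathcal P_K$ by varying only the $w_i$, then $I\ge K$.*

It remains to ask whether more bijections would reach more targets. Call a probability measure *attainable* if it is a weak limit of indexed flows with uniform prior on $Q$, along which $I$ and all bi-Lipschitz constants stay bounded.

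**Proposition 2.3.** *Every attainable measure has a bounded density, and its support is compact with nonempty interior.*

Together with Theorem 2.1, this gives two characterisations.

**Corollary 2.4.** *(a) A probability measure that dominates a positive multiple of Lebesgue measure on some ball is attainable if and only if it has a bounded density and compact support.*

*(b) A closed set $S$ is the support of an attainable measure if and only if $S$ is compact, has nonempty interior, and $S\cap V$ has positive volume for every open $V$ that meets $S$.*

*In both cases two bi-Lipschitz bijections give the measure, or the support, exactly.*

Section B of the Supplement contains the proofs.

### 2.1 Gaussian Priors

Let $\gamma$ be the standard Gaussian density. Finitely many bi-Lipschitz maps cannot send all of its mass into a compact set. The following result quantifies this obstruction.

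**Theorem 2.5.** *Let $P_Z$ have density $\gamma$.*

*(a) Every bounded probability density that equals $\gamma$ outside a bounded set is exactly an indexed flow with two bi-Lipschitz bijections.*

*(b) For $\rho\in\mathcal P_K$, let $\epsilon_I(M)$ be the infimum of $D_{\mathrm{KL}}(\rho\,\|\,P_X)$ over indexed flows with $I$ bijections of bi-Lipschitz constant at most $M$. There are constants $C=C(d)$, $c=c(d,K)>0$ and $M_0=M_0(d,K)$ such that, for all $I\ge2$ and $M\ge M_0$,*
$$e^{-CI^2M^2}\le\epsilon_I(M)\le\epsilon_2(M)\le e^{-cM^2}.$$

For comparison, if the support consists of two separated pieces, a single bijection has total variation error at least of order $1/M$ (Salmona et al., 2022).

### 2.2 Practical Implications

The density of (2) is
$$p_X(x)=\sum_i w_i(f_i^{-1}(x))\,p_Z(f_i^{-1}(x))\,|\det \mathrm Df_i^{-1}(x)|.$$
For the model in Theorem 2.1, this takes two flow evaluations and no inference network. Only one index is drawn, so the exponential cost of stacking discrete indices does not arise.

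The gate may be discontinuous, but it is never inverted, and it can be smoothed without changing the bijections.

**Corollary 2.6.** *For the bijections of Theorem 2.1, there are smooth gates with values in $(0,1)$ along which $D_{\mathrm{KL}}(\rho\,\|\,P_X)\to0$.*

These results concern expressiveness. We do not bound the size of networks that approximate the residual branches or the gate, and we make no claim about training. The constant $C_d$ given by our proof grows at least exponentially with $d$.

## 3 Constructing the Bijections

We first treat smooth targets, where one correction is enough. We then explain how to obtain constants that do not depend on smoothness.

### 3.1 Smooth Targets

Let $\rho$ be a smooth probability density that equals $\gamma$ outside a bounded set. Choose a smooth, compactly supported $r\ge0$ that is positive wherever $\rho$ vanishes. Choose an invertible affine map $h$ that sends the support of $r$ into a closed ball on which $\rho>0$. After scaling $r$ down, we have $h\#r\le\rho/2$. Then
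$$\alpha=\rho+r-h\#r$$
is a smooth, strictly positive probability density. It satisfies $\alpha\ge r$ and equals $\gamma$ outside a compact set.

By the argument of Moser (1965), two smooth positive probability densities that agree outside a compact set differ by a compactly supported diffeomorphism. So $\alpha=f_0\#\gamma$ for such an $f_0$. Taking $f_1=h\circ f_0$ and $w=(r/\alpha)\circ f_0$ gives
$$p_X=(\alpha-r)+h\#r=\rho.$$
Thus $f_0$ fills every hole with a little mass, and $f_1$ moves that mass to a place reserved for it. The gate and both bijections are smooth.

### 3.2 General Targets

This argument gives no uniform bound on $\operatorname{BiLip}f_0$, and it breaks down for rough targets. For $d\ge2$, even a density bounded above and below need not be the Jacobian of a bi-Lipschitz map (Burago & Kleiner, 1998; McMullen, 1998).

We therefore solve only Jacobian *inequalities*. Move the cube on which $\rho$ is bounded below to the centre of $Q$, and divide $Q$ into concentric shells $A_0,A_1,\dots$, each a third the size of the last. Then alternate two operations.

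1. Choose $f_0$ so that it supplies at least the mass still needed at every point of $A_k$. This leaves an irregular surplus of prescribed total mass.
2. Choose $f_1$ so that it carries this surplus into $A_{k+1}$ and spreads it thinly enough to fit under $\rho$.

The surplus shrinks in proportion to the volume of the shells, so no error remains. After rescaling, every shell poses an inequality with the same slack. All shells can therefore be handled in parallel by the same residual layers.

## 4 Comparison with Related Models

### 4.1 Comparison with Normalising Flows

Salmona et al. (2022) and Verine et al. (2022) give quantitative lower bounds for a single map under Lipschitz constraints. Iske & Schönlieb (2026) obtain approximation in $L^1$ by bi-Lipschitz flows whose constants are not uniformly bounded. Theorem 2.1 gives equality, with one constant for all of $\mathcal P_K$, at the price of one random bit.

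### 4.2 Comparison with Indexed Models

The model (2) is not new. It appears in Duan (2019), is discussed by Cornish et al. (2020, Section 4.2), and is developed by Argouarc'h et al. (2022) under the name *discretely indexed flow*. RAD (Dinh et al., 2019) is a relative in which the images of the bijections partition the data space. Duan also uses a uniform prior, and approximates the target by a growing number of location-scale maps. We are not aware of an earlier exactness result for (2) with a fixed number of bi-Lipschitz bijections and unrestricted components and holes.

Propositions 4.2 and 4.3 of Cornish et al. hold $F$ fixed, and the latter covers targets without densities. Our conclusion is stronger on $\mathcal P_K$, but it cannot share these two features, by Propositions 2.2(c) and 2.3. The idea that an index can reroute misplaced mass is theirs.

### 4.3 Other Related Work

The alternation in Section 3.2 is modelled on the Schröder–Bernstein argument in the form given by Banach (1924).

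The Jacobian inequality is a tool here, and we do not claim it as a contribution. Fischer & Kneuss (2014) solve it in the plane, and we follow their strategy of repeatedly stretching the region where the density is large. The related Lipschitz mapping problem of Laczkovich was solved by Gáspár (2026). Our Lemma B.3 is a non-concentration estimate of the kind obtained by heat flow in Gennaioli & Rindler (2026) and De Philippis et al. (2026), and its proof uses the standard Bellman function method. We include full proofs because we need fixed boundary values and logarithmic residual depth.

## 5 Conclusion and Future Work

For a uniform prior and targets in $\mathcal P_K$, the smallest index that gives exactness has two values, and the worst-case ResFlow depth is $\Theta_d(\kappa^{-1}\log K)$ as $K\to\infty$. We leave open the optimal dependence on dimension. It would also be interesting to know whether continuous targets always admit a continuous gate with the same bounds.

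---

# Supplementary Material

## A Guide to Notation

- $|\cdot|$ denotes the Euclidean norm, the Frobenius norm or Lebesgue measure, and $|\cdot|_\infty$ denotes the maximum norm.
- $aQ$ is the cube $[-a/2,a/2]^d$.
- Measures are identified with their densities. For bi-Lipschitz $g$ we have $(g\#\rho)\circ g=\rho/|\det\mathrm Dg|$.
- Relations involving densities or derivatives hold almost everywhere.
- Constants $C$ and $c$, and those implicit in $O(\cdot)$, depend only on $d$ unless stated otherwise.

## B Proofs

### B.1 Preliminaries

A *step* is a map $\mathrm{id}+v$ of $\mathbb R^d$ with $\operatorname{Lip}v\le\frac12$. It is a bijection with bi-Lipschitz constant at most 2.

For a closed set $D$, we say that $g$ has *depth $L$ in $D$* if it is a composition of at most $L$ steps whose fields $v$ vanish outside the interior of $D$. Then $g(D)=D$ and $\operatorname{BiLip}g\le2^L$. We omit $D$ when it is $\mathbb R^d$.

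**Lemma B.1.** *(a) For every $n$, a step is a composition of $n$ maps $\mathrm{id}+v_j$ with $\operatorname{Lip}v_j\le1/n$, each fixing the points that the step fixes.*

*(b) If $g$ has depth $L$ in $D$, then $g^{-1}$ has depth $3L$ in $D$. If $H$ is affine with condition number at most 2, then $HgH^{-1}$ has depth $4L$ in $H(D)$.*

*(c) Suppose that the $v_j$ vanish outside the interior of $D$, that $\operatorname{Lip}v_j\le\frac15$, and that $\sum_j\operatorname{Lip}v_j\le\Lambda$. Then a finite composition of the maps $\mathrm{id}+v_j$, each used once, has depth $5\Lambda+1$ in $D$.*

*(d) Suppose that countably many maps $g_k$ have depth $L$ in sets $D_k\subseteq D$ with disjoint interiors. Then the map equal to $g_k$ on each $D_k$, and to the identity elsewhere, has depth $L$ in $D$.*

*Proof.* (a) Put $g_s=\mathrm{id}+sv$. Then $g_{s+1/n}\circ g_s^{-1}=\mathrm{id}+n^{-1}v\circ g_s^{-1}$, and $\operatorname{Lip}(v\circ g_s^{-1})\le1$.

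(b) For inverses, use (a) with $n=3$ and the identity $(\mathrm{id}+v)^{-1}=\mathrm{id}-v\circ(\mathrm{id}+v)^{-1}$. For conjugates, use (a) with $n=4$.

(c) Group consecutive factors so that the Lipschitz constants in each group sum to at most $\frac25$, and to at least $\frac15$ in all but the last group. Each group is a step, since $e^{2/5}-1<\frac12$.

(d) Add together the $j$th fields of all the $g_k$. A segment joining the interiors of two different $D_k$ contains a point outside both interiors, where both fields vanish. Splitting the segment there shows that the sum is $\frac12$-Lipschitz. ∎

We use two kinds of explicit maps. The *radial map* with profile $\tau$, where $\tau(0)=0$, is $x\mapsto\tau(t)x/t$ with $t=|x|_\infty$. Its Jacobian determinant is $\tau'(t)(\tau(t)/t)^{d-1}$, and its Lipschitz constant is at most $C\operatorname{Lip}\tau$. A *slide* is a map $\mathrm{id}+\phi e_i$ with $\phi$ scalar and Lipschitz.

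**Lemma B.2.** *Let $T\ge2$.*

*(a) A radial map with Lipschitz profile satisfying $1/T\le\tau'\le T$ has depth $O(\log T)$.*

*(b) A slide with $1/T\le1+\partial_i\phi\le T$ and $|\partial_j\phi|\le G$ for $j\ne i$ has depth $O((1+G)\log T)$.*

*In both cases the steps fix every point that the map fixes.*

*Proof.* Call the map $g$. Put $g_s=(1-s)\mathrm{id}+sg$, which is a bi-Lipschitz bijection of the same kind, and put
$$\lambda(s)=\big(\min(s,1-s)+1/T\big)^{-1}\ge1.$$
Considering $a>1$ and $a<1$ separately gives
$$\frac{|a-1|}{1+s(a-1)}\le\lambda(s)\qquad\text{for } a\in[1/T,T].$$

In case (a), set $G=0$. The map $(g-\mathrm{id})\circ g_s^{-1}$ is radial, and by this inequality its profile is $\lambda(s)$-Lipschitz.

In case (b), the partial derivatives of $\phi\circ g_s^{-1}$ are $\partial_j\phi/(1+s\partial_i\phi)$, evaluated at the preimage. They are bounded by $\lambda(s)$ for $j=i$ and by $G(1+\lambda(s))$ otherwise.

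In either case,
$$g_{s'}\circ g_s^{-1}=\mathrm{id}+(s'-s)(g-\mathrm{id})\circ g_s^{-1}$$
is a step whenever $0\le s'-s\le c/((1+G)\lambda(s))$. For small $c$, the function $\lambda$ changes by at most a factor of 2 over such an increment. Hence $O((1+G)\int_0^1\lambda)=O((1+G)\log T)$ increments cover $[0,1]$. ∎

### B.2 Bounded Densities Can Be Flattened at Logarithmic Depth

Let $\langle\cdot\rangle$ denote the average over the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$.

**Lemma B.3.** *Let $\psi\ge0$ and $B:\mathbb T\to\mathbb R^{d\times d}$ be smooth, with $\langle\psi\rangle=1$ and $\partial_i\psi=\sum_j\partial_jB_{ij}$ for all $i$. Then*
$$\langle(\sqrt\psi-1)^2\rangle\le C_1\langle|B|\rangle,$$
*where $C_1$ depends only on $d$.*

*Proof.* Put $s=1+\psi$ and $b=B/s$. Define
$$\Phi(s)=(s-2)^2/s,\qquad\Gamma(b)=\sqrt{1+|b|^2}-1.$$
For $s\ge1$ we have $0\le\Phi\le s$, $|\Phi'|\le3$ and $|\Phi''|\le8/s$. Also $\Phi(s)\ge(\sqrt\psi-1)^2$.

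Fix a smooth function $\chi$ on matrices, with values in $[0,1]$, that equals 1 for $|b|\le\frac14$ and vanishes for $|b|\ge\frac12$. For a constant $A$ to be chosen, let
$$H(s,B)=A\,s\,\Gamma(b)-\chi(b)\Phi(s).$$

Differentiate twice along a line with direction $(\dot s,\dot B)$, and write $\dot b=(\dot B-b\dot s)/s$. Since $\ddot b=-2\dot b\dot s/s$,
$$(s\Gamma)''=s\,\mathrm D^2\Gamma[\dot b,\dot b]\ge s(1+|b|^2)^{-3/2}|\dot b|^2,$$
$$(\chi\Phi)''=\Phi\,\mathrm D^2\chi[\dot b,\dot b]+2(\Phi'-\Phi/s)\,\dot s\,\mathrm D\chi[\dot b]+\chi\Phi''\dot s^2.$$
The second expression vanishes for $|b|>\frac12$. Elsewhere its absolute value is at most $Cs(|\dot b|^2+\dot s^2/s^2)$.

The hypothesis reads $(\mathrm{Id}-b)\nabla s=s\operatorname{div}b$, with the divergence taken along rows. Where $|b|\le\frac12$, it gives
$$|\nabla s|/s\le2\sqrt d\,|\nabla b|.$$
Write $V=(s,B)$. Taking $(\dot s,\dot B)=\partial_iV$ above and summing over $i$, we can choose $A=A(d)$ so that
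$$\sum_i\mathrm D^2H(V)[\partial_iV,\partial_iV]\ge0\quad\text{everywhere}.$$

Now evolve $V$ by the heat equation. This preserves the linear constraint and the bound $s\ge1$, so the last inequality holds at all times. Integrating by parts,
$$\frac{\mathrm d}{\mathrm dt}\langle H(V_t)\rangle=-\sum_i\big\langle\mathrm D^2H(V_t)[\partial_iV_t,\partial_iV_t]\big\rangle\le0.$$
As $t\to\infty$, $V_t$ converges uniformly to $(2,\langle B\rangle)$. There $H\ge0$, because $\Phi(2)=0$. Hence $\langle H(V_0)\rangle\ge0$, and so
$$\langle\chi\Phi\rangle\le A\langle s\Gamma\rangle\le A\langle|B|\rangle.$$
Finally, $(1-\chi)\Phi\le s\mathbf 1_{\{|b|>1/4\}}\le4|B|$. Take $C_1=A+4$. ∎

**Lemma B.4.** *Let $\beta>0$, and let $\rho:Q\to[0,1+\beta]$ have integral 1. Then there is a vector field $v$, vanishing outside the interior of $2Q$, such that*
$$\operatorname{Lip}v\le C(1+\beta),\qquad\operatorname{div}v\ge\rho-1-\beta/2\ \text{ on }Q,$$
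*and $v_i=0$ on the hyperplanes $x_i=\pm\frac12$.*

*Proof.* Extend $\rho$ to $\mathbb T$ by reflecting in the faces of $Q$. Put $\phi=\rho-1-\beta/2$ and $\Lambda=C_1(2+\beta)$.

Let $\mathcal C\subset L^2(\mathbb T)$ consist of the functions $\operatorname{div}v-n$, where $v$ is a Lipschitz field on $\mathbb T$ with $|\mathrm Dv|\le\Lambda$, and $n\ge0$. This set is convex. It is closed because it is the sum of a weakly compact set and a weakly closed cone. We claim that $\phi\in\mathcal C$.

Otherwise some $\psi\in L^2$ strictly separates $\phi$ from $\mathcal C$. Since $n\ge0$ is arbitrary, we must have $\psi\ge0$, and we normalise so that $\langle\psi\rangle=1$. Separation then says that
$$\langle\psi\phi\rangle>\Lambda N,\qquad N:=\sup_{|\mathrm Dv|\le1}\langle\psi\operatorname{div}v\rangle.\tag{B.1}$$

Apply the Hahn–Banach and Riesz theorems to the functional $\mathrm Dv\mapsto\langle\psi\operatorname{div}v\rangle$ on gradients of smooth fields. This gives a matrix-valued measure $B$ of total variation at most $N$ with $\langle\psi\operatorname{div}v\rangle=\int\mathrm Dv:\mathrm dB$. After mollification, $\psi$ and the density of $B$ with respect to normalised volume satisfy the hypotheses of Lemma B.3. Passing to the limit, $h=\sqrt\psi-1$ satisfies $\langle h^2\rangle\le C_1N$.

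Now $\psi-1=h^2+2h$ and $\langle(\rho-1)^2\rangle=\langle\rho^2\rangle-1\le\beta$. Therefore
$$\begin{aligned}\langle\psi\phi\rangle&=\langle(h^2+2h)(\rho-1)\rangle-\beta/2\\&\le\beta\langle h^2\rangle+2\langle h^2\rangle+\tfrac12\langle(\rho-1)^2\rangle-\beta/2\\&\le\Lambda N.\end{aligned}$$
This contradicts (B.1) and proves the claim.

Take a field with $\operatorname{div}v\ge\phi$ and $|\mathrm Dv|\le\Lambda$. Average it, as a vector field, over the group generated by the reflections $x_i\mapsto1-x_i$ of $\mathbb T$. Both inequalities persist, and now $v_i=0$ on $x_i=\pm\frac12$. In particular $|v|\le C\Lambda$. To finish, multiply by a fixed cutoff that equals 1 on $Q$ and is supported inside $2Q$. ∎

**Lemma B.5.** *Let $T\ge2$, and let $\rho:Q\to[0,T]$ have integral at most 1. Then some $g$ of depth $O(\log T)$ in $2Q$ satisfies $g(Q)=Q$ and $g\#\rho\le1+1/T$.*

*Proof.* By adding a constant, assume that $\int\rho=1$ and $\rho\le1+\beta$ with $\beta=T$. Take $v$ from Lemma B.4 and set
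$$t=\frac{c\beta}{1+\beta},\qquad h=\mathrm{id}+\frac{t}{1+\beta}v.$$
For small $c$ we have $\operatorname{Lip}(h-\mathrm{id})\le Ct\le\frac15$. Thus $h$ preserves each hyperplane $x_i=\pm\frac12$ and both of its sides, so $h(Q)=Q$.

Decreasing $c$ if necessary, on $Q$ we have
$$\det\mathrm Dh\ge1+\frac{t\operatorname{div}v}{1+\beta}-Ct^2\ge1+\frac{t(\rho-1-3\beta/4)}{1+\beta}.$$
The last expression is affine in $\rho$ with positive coefficients, so the ratio of $\rho$ to it increases with $\rho$. Hence
$$h\#\rho\le\frac{1+\beta}{1+t\beta/(4(1+\beta))}\le1+\beta(1-t/8).$$

Repeat with $h\#\rho$ and $\beta(1-t/8)$ in place of $\rho$ and $\beta$, stopping once $\beta\le1/T$. Until then $t\ge c/(T+1)$, so the process terminates. The final $\beta$ is at least $1/(2T)$, so the values of $t$ sum to at most $8\log(2T^2)$. Lemma B.1(c) bounds the depth. ∎

### B.3 Flattening Without Moving the Boundary

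**Lemma B.6.** *Let $T\ge2$. Let $D$ be an axis-parallel cube, or the union of two such cubes sharing a face, and let a coordinate hyperplane through its centre bisect it. Let $\sigma:D\to[1/T,T]$ be constant on each half, with average $m$. Let $\rho:D\to[0,T]$ have average at most $m-1/T$. Then some $g$ of depth $O(\log T)$ in $D$ satisfies $g\#\rho\le\sigma$.*

*Proof.* By Lemma B.1(b), we may assume that $D=2Q$ and that the hyperplane is $x_1=0$.

For $0<\eta\le\frac12$, let $E_\eta$ be the radial map whose profile is piecewise linear through $(0,0)$, $(1-\eta,\frac12)$ and $(1,1)$, and is the identity thereafter. It has depth $O(\log(1/\eta))$ in $D$, and it scales $(1-\eta)D$ onto $Q$. The Jacobian formula shows that $\rho_1=E_\eta\#\rho$ satisfies
$$\rho_1\le2^dT\ \text{ on }Q,\qquad\rho_1\le2^dT\eta\ \text{ on }D\setminus Q.$$
We choose $\eta$ at the end.

Put $m'=m-1/(2T)\ge1/(2T)$. On $Q$, the function $\rho_1/(2^dm')$ is at most $2T^2$ and has integral at most 1. Lemma B.5 with parameter $4T^2$ gives a map $G$ such that, on $Q$,
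$$G\#\rho_1\le2^dm'\Big(1+\frac1{4T^2}\Big)\le2^dm\Big(1-\frac1{4T^2}\Big).$$
The second inequality uses $m\le T$.

Next, let $\ell$ be the increasing piecewise linear map that is the identity outside $[-\frac12,\frac12]$ and pushes the constant density $m$ on this interval to $\sigma$, viewed as a function of $x_1$. Its slopes lie in $[\frac12,T^2]$. Fix a cutoff $\zeta$ with values in $[0,1]$ that equals 1 on $[-\frac12,\frac12]^{d-1}$ and is supported in $(-1,1)^{d-1}$. The slide
$$\Sigma(x)=x+\zeta(x_2,\dots,x_d)(\ell(x_1)-x_1)e_1$$
has depth $O(\log T)$ in $D$ and preserves $Q$. After applying it, the density on $Q$ is at most $2^d(1-1/(4T^2))\sigma$.

Finally, put $\delta=1/(4dT^2)$. The map $E_\delta^{-1}$ preserves the two halves of $D$. On $Q$ its Jacobian is $2^d(1-\delta)^d\ge2^d(1-1/(4T^2))$. Thus $F=E_\delta^{-1}\circ\Sigma\circ G$ satisfies $F\#\rho_1\le\sigma$ on $F(Q)$.

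The depth of $F$ is $O(\log T)$ whatever the value of $\eta$. So its Jacobian is at least $T^{-C}$, with $C$ independent of $\eta$. Choosing $\eta=2^{-d}T^{-C-2}$ gives $F\#\rho_1\le1/T\le\sigma$ on $F(D\setminus Q)$. Take $g=F\circ E_\eta$. ∎

**Lemma B.7.** *Let $d\ge2$, $T\ge2$ and $a\in[1/T,T]$. Let $A$ be a dilate of the shell $Q\setminus\operatorname{int}(\frac13Q)$, and let $\rho:A\to[0,T]$ have average at most $a-1/T$. Then some $g$ of depth $O(\log T)$ in $A$ satisfies $g\#\rho\le a$.*

*Proof.* Rescale so that $A$ is a union of $n=3^d-1$ unit cubes. Their face-adjacency graph is connected because $d\ge2$.

Let $m^0$ be the vector of their masses. There are nonnegative vectors $m^0,\dots,m^J$, with $J\le2n$ and $m^J$ constant, such that consecutive vectors differ by a transfer of mass between two adjacent cubes. To obtain them, gather all the mass at the root of a spanning tree, and then distribute it evenly along the tree.

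Put $\delta=1/((2n+1)T)$. Apply Lemma B.6 in each cube to make the density on cube $i$ at most $m_i^0+\delta$. Then, for $j=1,\dots,J$, apply it to the two cubes involved in the $j$th transfer, so that the density on every cube $i$ is at most $m_i^j+(j+1)\delta$.

At each application the averages differ by at least $\delta$, and the bounds lie in $[\delta,1/\delta]$. So the lemma applies with parameter $1/\delta$. There are at most $3n$ applications, and the final density is at most $a$. ∎

### B.4 Two Bijections Recover the Target Exactly

**Proposition B.8.** *Let $K\ge2$, and let $\rho$ be a probability density on $Q$ with $\rho\le K$ everywhere and $\rho\ge1/K$ on $\frac13Q$. Then there are maps $f_0,f_1$ of depth $O(\log K)$ and a Borel function $w:Q\to[0,1]$, with $\int w\le1/K$, such that*
$$f_0\#((1-w)\mathbf 1_Q)+f_1\#(w\mathbf 1_Q)=\rho.$$
*Outside $Q$ we have $f_0(z)=z$ and $f_1(z)=z/3$.*

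*Proof.* Write $\omega(x)=x/3$. We will find maps $g$ and $J$ of depth $O(\log K)$ in $Q$, a map $h$ of depth $O(\log K)$ in $\frac13Q$, and functions $0\le r\le\alpha$ on $Q$, with $\alpha>0$ and $\int r\le1/K$, such that
$$J\#\alpha=\mathbf 1_Q,\qquad g^{-1}\#(\alpha-r)+(h\circ\omega)\#r=\rho.\tag{B.2}$$
The result then follows on taking
$$f_0=g^{-1}\circ J^{-1},\qquad f_1=h\circ\omega\circ J^{-1},\qquad w=(r/\alpha)\circ J^{-1}.$$

If $d=1$, take $g=h=\mathrm{id}$, $r=\mathbf 1_Q/(6K)$ and $\alpha=\rho+r-\omega\#r$. Then $r\le\alpha\le K+1$ and $\int\alpha=1$. Let $J$ be the increasing map with derivative $\alpha$ on $Q$ that is the identity elsewhere. Lemma B.2(b) bounds its depth.

Now let $d\ge2$.

*Masses.* For $k\ge0$, let $A_k=3^{-k}(Q\setminus\operatorname{int}(\frac13Q))$. Put $T=2\cdot3^dK$. Set $s_0=0$ and $s_k=|A_k|/(2K)$ for $k\ge1$. Define
$$a_k=\frac1{|A_k|}\Big(\int_{A_k}\rho-s_k+s_{k+1}\Big).$$
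We have $\int_{A_k}\rho\ge s_k$ and $s_{k+1}/|A_k|=1/T$. Hence $1/T\le a_k\le K+1$.

*Induction over the shells.* We construct functions $\iota_k$ on $A_k$ with $0\le\iota_k\le\rho$ and $\int\iota_k=s_k$. Here $\iota_k$ is the mass that $f_1$ delivers to $A_k$. Start with $\iota_0=0$.

Given $\iota_k$, the function $\rho-\iota_k$ on $A_k$ takes values in $[0,K]$ and has average $a_k-1/T$. By Lemma B.7, there is $g_k$ of depth $O(\log K)$ in $A_k$ such that
$$r_k:=a_k-g_k\#(\rho-\iota_k)\ge0\quad\text{on }A_k.$$
This surplus satisfies $r_k\le a_k$ and $\int r_k=s_{k+1}$.

Consequently $\omega\#r_k$ is supported on $A_{k+1}$, is at most $3^d(K+1)\le T$, and has average $1/(2K)\le1/K-1/T$ there. By Lemma B.7 again, there is $h_{k+1}$ of depth $O(\log K)$ in $A_{k+1}$ such that
$$\iota_{k+1}:=h_{k+1}\#(\omega\#r_k)\le1/K.$$
Since $A_{k+1}\subset\frac13Q$, we have $\iota_{k+1}\le\rho$. This completes the induction.

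*Gluing.* The depth bounds do not depend on $k$. By Lemma B.1(d), the $g_k$ glue to a map $g$ of depth $O(\log K)$ in $Q$. Likewise the $h_k$ glue to a map $h$ of depth $O(\log K)$ in $\frac13Q$.

Put $\alpha=\sum_ka_k\mathbf 1_{A_k}$, $r=\sum_kr_k$ and $\iota=\sum_k\iota_k$. The shells partition $Q$ up to a null set, and on each shell
$$g^{-1}\#(\alpha-r)=\rho-\iota,\qquad(h\circ\omega)\#r=\iota.$$
Adding these gives the second identity in (B.2). Also $\int r=\sum_ks_k\le1/(2K)$.

*The map $J$.* Since $s_0=0$ and $s_k\to0$, telescoping gives $\int\alpha=1$. Define a profile by
$$(2\tau(t))^d=\int_{2tQ}\alpha\quad\text{for }t\le\tfrac12,\qquad\tau(t)=t\quad\text{for }t\ge\tfrac12.$$
Because $\alpha$ depends only on $|x|_\infty$, the corresponding radial map $J$ has Jacobian $\alpha$ on $Q$. Thus $J\#\alpha=\mathbf 1_Q$.

Both $\alpha$ and $(\tau(t)/t)^d$ lie in $[1/T,T]$, so $T^{-2}\le\tau'\le T^2$. Lemma B.2(a) bounds the depth of $J$. ∎

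*Proof of Theorem 2.1.* Take a cube of side $1/K$ on which $\rho\ge1/K$. Let $\ell_i$ be the increasing map that sends its $i$th side affinely onto $[-\frac13,\frac13]$ and has slope $\frac16$ elsewhere. Put
$$N(x)=(\ell_1(x_1),\dots,\ell_d(x_d)).$$
Then $N(Q)\subseteq Q$, and $N$ has depth $O(\log K)$ by Lemma B.2(b). For some $K'$ with $K\le K'\le K^C$,
$$N\#\rho\le K'\ \text{ on }Q,\qquad N\#\rho\ge1/K'\ \text{ on }\tfrac23Q.\tag{B.3}$$

Apply Proposition B.8 to $N\#\rho$, and compose both bijections with $N^{-1}$. The resulting maps and their inverses have depth $O(\log K)$, so their bi-Lipschitz constants are at most $K^C$. Finally, use Lemma B.1(a) to split each step of the inverses into $\lceil1/\kappa\rceil$ residual layers. ∎

*Proof of Corollary 2.6.* If the gate $w$ is replaced by $w'$, the data processing inequality gives
$$D_{\mathrm{KL}}(\rho\,\|\,P_X)\le\int_QD_{\mathrm{KL}}\big(\mathrm{Bernoulli}(w)\,\|\,\mathrm{Bernoulli}(w')\big).$$
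For $w'=\eta+(1-2\eta)w$, the right side is at most $-\log(1-2\eta)$. Extend $w$ by zero and mollify this $w'$. Its values stay in $[\eta,1-\eta]$, so dominated convergence applies as the mollifier shrinks. Then let $\eta\to0$. ∎

### B.5 Limits of a Finite Index

*Proof of Proposition 2.2.* (a) The uniform density on $Q$ with a thin off-centre slab removed lies in $\mathcal P_K$ and has disconnected support. Apply Theorem 2.1 of Cornish et al. (2020), as stated in Section 1.

For the other parts, given $E\subset Q$ with $0<|E|\le1/(2K)$, let $\rho_E$ be the probability density that equals $K$ on $E$ and is constant on $Q\setminus E$. This constant is at least $\frac12$, so $\rho_E\in\mathcal P_K$.

(b) The density of (2) is at most $I\max_i(\operatorname{Lip}f_i^{-1})^d$. For a $\kappa$-ResFlow of depth $L$, we have $\operatorname{Lip}f_i^{-1}\le e^{\kappa L}$. Apply these bounds to any $\rho_E$.

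(c) Every representable density is at most $\sum_if_i\#\mathbf 1_Q$, which has integral $I$. If $I<K$, this sum is less than $K$ on a subset of $Q$ of positive measure. Choosing $E$ inside that subset makes $\rho_E$ unrepresentable. ∎

*Proof of Proposition 2.3.* Let models $P_n$ converge weakly to $P^\star$, and let $S$ be the support of $P^\star$. We may assume that each model uses $I$ bijections $f_{n,i}$ with bi-Lipschitz constants at most $M$. Each $P_n$ has density at most $IM^d$, and this bound passes to weak limits.

The support of $P_n$ is covered by $I$ sets of diameter at most $M\sqrt d$. If $S$ were unbounded, it would contain $I+1$ points at mutual distances greater than $M\sqrt d+2$. For large $n$, the open unit balls around all of them would have positive $P_n$-mass, which is impossible. Hence $S$ is compact.

By Arzelà–Ascoli, pass to a subsequence along which, for each $i$, the maps $f_{n,i}$ either converge uniformly on $Q$ to a bi-Lipschitz map $f_i$, or tend uniformly to infinity on $Q$. With $u(x)=\min(1,\operatorname{dist}(x,S))$,
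$$\int_Q\min_iu(f_{n,i}(z))\,\mathrm dz\le\int u\,\mathrm dP_n\to0.$$
So the closed sets $f_i^{-1}(S)$, taken over the convergent indices, cover almost all of $Q$, and therefore all of $Q$. One of them contains a ball. By invariance of domain, $S$ has nonempty interior. ∎

*Proof of Corollary 2.4.* Necessity follows from Proposition 2.3. For sufficiency in (a), dilate the measure so that its support lies in $Q$. Its density then belongs to some $\mathcal P_K$, and Theorem 2.1 applies. For sufficiency in (b), apply (a) to the uniform distribution on $S$, whose support is $S$. ∎

### B.6 Gaussian Priors

Let $\varphi$ be the standard Gaussian density on $\mathbb R$. For $R_0>0$, put $q=\int_{-R_0}^{R_0}\varphi$. Consider the odd increasing function with derivative $\varphi/q$ on $[-R_0,R_0]$ and derivative 1 elsewhere. Let $\Psi$ apply it to each coordinate.

The map $\Psi$ is bi-Lipschitz and sends $W=[-R_0,R_0]^d$ onto $Q$. The density $\pi=\Psi\#\gamma$ satisfies
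$$\pi=q^d\ \text{ on }Q,\qquad\pi(z)\le e^{-(R_0^2+u^2)/2}\ \text{ when }u:=|z|_\infty-\tfrac12>0.\tag{B.4}$$

*Proof of Theorem 2.5(a).* Call the target $\rho$. Choose $R_0$ so that $\rho=\gamma$ outside a compact subset of the interior of $W$. Then $\Psi\#\rho$ is bounded, has mass $q^d$ on $Q$, and equals $q^d$ on some small cube in the interior of $Q$.

There is a bi-Lipschitz map $N$, equal to the identity outside $Q$, that sends this small cube onto $\frac13Q$. To obtain it, adjust one coordinate at a time by a slide like $\Sigma$ in Lemma B.6, with the cutoff placed close to $\partial Q$.

Apply Proposition B.8 to the restriction of $q^{-d}(N\circ\Psi)\#\rho$ to $Q$. Use the bijections $\Psi^{-1}\circ N^{-1}\circ f_i\circ\Psi$, with gate $w\circ\Psi$ on $W$ and 0 elsewhere. The prior mass in $W$ generates $\rho\mathbf 1_W$. Outside $W$ the first bijection is the identity, and $\rho=\gamma$ there. ∎

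*Proof of Theorem 2.5(b).* We begin with the lower bound. Each $f_i^{-1}(Q)$ has diameter at most $M\sqrt d$. Consider the $I+1$ unit balls centred at $j(M\sqrt d+3)e_1$ for $j=0,\dots,I$. Each preimage meets at most one of them, so some ball meets none. Its Gaussian mass is at least $e^{-CI^2M^2}$, and all of this mass is sent outside $Q$. Hence
$$D_{\mathrm{KL}}(\rho\,\|\,P_X)\ge-\log P_X(Q)\ge e^{-CI^2M^2}.$$

For the upper bound, constants may depend on $d$ and $K$. By (B.3), after renaming $K$, we may assume that $\rho\ge1/K$ on $\frac23Q$. We will choose $R_0$ depending only on $d$ and $K$, so we may also replace the prior by $\pi$.

For $R\ge1$, let $J_R$ be the radial map with
$$\tau(t)=t/3\ \text{ for }t\le\tfrac12,\qquad\tau'(\tfrac12+u)=\frac{e^{-u}+1/R}{12}\ \text{ for }u>0.$$
Then $\operatorname{BiLip}J_R\le CR$. Since $\tau(\frac12+R)\le\frac13$, this map sends $V=\{0<u\le R\}$ into $\frac23Q\setminus\frac13Q$. Its Jacobian on $V$ is at least $e^{-u}(3+6u)^{1-d}/12$. By (B.4),
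$$\vartheta:=J_R\#(\pi\mathbf 1_V)\le C(d)\,e^{-R_0^2/2}.$$
Fix $R_0$ so that this bound is at most $1/(2K)$ and $q^d\ge\frac12$.

Let $\epsilon=\int_{\{u>R\}}\pi$, so that $\epsilon\le\min(\frac12,2de^{-R^2/2})$. Define
$$\rho'=q^{-d}\big((1-\epsilon)\rho-\vartheta\big).$$
This function is nonnegative, and it has integral 1 because $\int\vartheta=1-q^d-\epsilon$. It is at most $2K$, and it is at least $1/(2K)$ on $\frac13Q$.

Apply Proposition B.8 to $\rho'$. Extend the gate by 1 outside $Q$, and replace $f_1$ by $f_1\circ(3J_R)$. This new map agrees with $f_1$ on $Q$ and with $J_R$ elsewhere. Both bijections have bi-Lipschitz constant at most $C'R$, where $C'=C'(d,K)$. The model satisfies
$$p_X\ge q^d\rho'+\vartheta=(1-\epsilon)\rho.$$
Therefore
$$D_{\mathrm{KL}}(\rho\,\|\,P_X)\le-\log(1-\epsilon)\le4de^{-R^2/2}.$$
Taking $R=M/C'$ proves the upper bound for all sufficiently large $M$. The middle inequality holds because extra indices can be given weight zero. ∎
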